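# A Critical Setup Cost for the Optimality of All-or-Nothing Policies in Periodic-Review Inventory Systems with Bounded Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when it is optimal, at every inventory level, to order either nothing or as much as possible. The setting is the infinite-horizon discounted periodic-review problem with continuous inventory levels, backorders, convex holding/backorder costs, a setup cost $K$, bounded order sizes, and possibly bounded storage. For every i.i.d. demand with finite discounted values, such a policy is optimal if and only if $K$ is at least a finite critical value $K^\star$. In this range the policy has a single reorder point, which solves an explicit equation and decreases in $K$ until ordering stops. For unbounded storage, $K^\star$ is expressed through the shortfall and the unused capacity of the model without setup costs. If the storage capacity does not exceed the base-stock level of that model, then $K^\star=0$. If the demand has an absolutely continuous component and satisfies stability and moment conditions, then $K^\star$ stays bounded as the discount factor tends to one.

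## 1 Introduction

Two classical inventory models have simple optimal policies. With setup costs and unbounded orders, $(s,S)$ policies are optimal by the work of Scarf [14]. With bounded orders and no setup costs, Federgruen and Zipkin [4] proved that it is optimal to move as close as possible to a base-stock level, which can be computed from a shortfall process; see Tayur [17]. When both features are present, neither description survives. Chen and Lambrecht [16], Gallego and Scheller-Wolf [8], and Chen [15] described optimal decisions outside a band of inventory levels. Rossi, Chen, and Tarim [13] study the irregular behavior inside the band.

Feinberg and Kraemer [6] considered bounds on order sizes and on storage together. They proved continuity of values by comparison with the problem without setup costs. For unbounded orders, they also classified optimal policies by means of a critical discount factor. This paper asks the following question about their two models with bounded orders: *for which setup costs can the optimal order always be taken at an endpoint of the interval of feasible orders?* Such all-or-nothing policies are easy to operate, since each delivery either uses a full truck or fills the warehouse.

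The closest earlier work is by Gallego and Toktay [9]. For unbounded storage, they restrict attention to full-capacity orders on the grounds that the setup cost is large, and they prove that a threshold policy is best in this class. Our results say exactly when the restriction costs nothing. For a different model, with an unlimited number of vehicles and a charge for each, Iwaniec [10] gave sufficient conditions for the optimality of full loads; see also Zhang and Çetinkaya [21]. Threshold policies are also optimal in batch service problems; see Deb and Serfozo [3] and Papadaki and Powell [12]. There the one-step cost is monotone, so a partial batch has no advantage. We do not assume such monotonicity.

The main results concern infinite-horizon discounted problems with backorders and finite values. Theorem 2.2 shows that the setup costs for which an all-or-nothing policy is optimal form a half-line $[K^\star,+\infty)$, and that on it a threshold policy or the policy that never orders is optimal. Theorem 2.3 identifies $K^\star$ and the thresholds by formulas that do not involve the value function. Corollary 2.4 characterizes the case $K^\star=0$. It shows that a sufficiently tight storage bound restores a single reorder point for every setup cost. Theorem 2.5 bounds $K^\star$ uniformly in the storage capacity and in discount factors near one, for nonsingular demand satisfying stability and moment conditions.

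Section 2 describes the models and states the results. Section 3 proves Theorems 2.2 and 2.3 and Corollary 2.4. Section 4 proves Theorem 2.5 and gives two examples, one of which shows that $K^\star$ need not be monotone in the storage capacity.

## 2 Model Description and Main Results

We write $a\wedge b:=\min\{a,b\}$, $a\vee b:=\max\{a,b\}$, and $a^+:=a\vee0$. Derivatives of convex functions are right derivatives. The model has the following parameters:

1. $K\ge0$ is the setup cost, and $\bar c>0$ is the unit ordering cost;
2. $h:\mathbb R\to[0,+\infty)$ is a convex holding/backorder cost, and $h(x)\to+\infty$ as $|x|\to+\infty$;
3. $D,D_1,D_2,\dots$ are i.i.d. nonnegative demands with $P(D>0)>0$ and $\mathbb Eh(x-D)<+\infty$ for all $x$;
4. $\alpha\in(0,1)$ is the discount factor;
5. $\bar a\in(0,+\infty)$ is the order capacity, and $\bar x\in(0,+\infty]$ is the storage capacity.

As in [6], the model is called (BO) if $\bar x=+\infty$ and (BOS) otherwise. The state space is $\mathbb X:=\{x\in\mathbb R:x\le\bar x\}$. The highest level reachable from $x$ is
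$$m(x):=(x+\bar a)\wedge\bar x .$$
At time $t$ the controller raises the inventory from $x_t$ to $y_t\in[x_t,m(x_t)]$, and $x_{t+1}=y_t-D_{t+1}$. The value $v_K(x)$ is the infimum over all policies of
$$\mathbb E_x\sum_{t=0}^\infty\alpha^t\big[K\mathbf 1_{\{y_t>x_t\}}+\bar c(y_t-x_t)+h(x_{t+1})\big].$$
A policy is *optimal* if it attains $v_K(x)$ for every $x\in\mathbb X$.

**Definition 2.1.** A policy is *all-or-nothing* if it always chooses $y_t\in\{x_t,m(x_t)\}$. For $s\in\mathbb X$, the *threshold policy* $\phi^s$ chooses $y_t=m(x_t)$ if $x_t<s$, and $y_t=x_t$ otherwise.

Define the convex function
$$L(y):=(1-\alpha)\bar cy+\alpha\bar c\,\mathbb ED+\mathbb Eh(y-D),$$
and let $\alpha^\star:=1+\lim_{x\to-\infty}h(x)/(\bar cx)\in[-\infty,1)$ be the critical discount factor of [6, 7]. Then $L'(y)\to\bar c(\alpha^\star-\alpha)$ as $y\to-\infty$. If $\alpha\le\alpha^\star$, then $L$ is nondecreasing, and (3.1) below shows that never ordering is optimal for every $K$. We therefore assume that $\alpha>\alpha^\star$.

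Let
$$R_t:=\sum_{i=1}^t(D_i-\bar a),\qquad I_t:=-\min_{0\le j\le t}R_j,\qquad W_t:=R_t+I_t .$$
Thus $W_0=0$ and $W_{t+1}=(W_t+D_{t+1}-\bar a)^+$. For a base-stock policy started at its target, $W_t$ is the shortfall and $I_t$ is the cumulative unused order capacity. Let $N$ be independent of the demands, with $P(N=t)=(1-\alpha)\alpha^t$ for $t\ge0$. Put $W:=W_N$ and $I:=I_N$. The following assumption is in force throughout.

**Assumption (F).** $\mathbb Eh(x-W-D)<+\infty$ *for all* $x\in\mathbb R$.

It is equivalent to the finiteness of $v_K$ on $\mathbb X$; see Lemma 3.1 and Remark 1. Define
$$K^\infty:=\frac{\bar a\bar c(\alpha-\alpha^\star)}{1-\alpha}\in(0,+\infty].$$

**Theorem 2.2.** *For each of the models (BO, BOS) there is a finite number $K^\star\in[0,K^\infty]$ such that the following statements hold.*

1. *If $K<K^\star$, then no all-or-nothing policy is optimal.*
2. *If $K^\star\le K<K^\infty$, then a threshold policy is optimal.*
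3. *If $K\ge K^\infty$, then the policy that never orders is optimal.*

We next identify $K^\star$ and the thresholds. Let $S^0$ be the largest minimizer on $\mathbb R$ of the convex coercive function
$$\Lambda(y):=\mathbb EL(y-W),$$
and let $\hat S:=S^0\wedge\bar x$. The number $S^0$ is an optimal base-stock level for the model (BO) with $K=0$.

For $s\in\mathbb X$, let $\psi_s(x):=x+\bar a\mathbf 1_{\{x<s\}}$. Consider the chain $Y_0=y$, $Y_{t+1}=\psi_s(Y_t-D_{t+1})$, and let $\sigma:=\inf\{t\ge0:Y_t\ge\bar x\}$. Define
$$g_s(y):=\mathbb E\sum_{0\le t<\sigma}\alpha^tL'(Y_t),\qquad \kappa(s):=-\int_s^{s+\bar a}g_s(y)\,dy. \tag{2.1}$$
Thus $g_s(y)$ is the marginal cost of extra inventory that is carried until the warehouse is next filled. Neither function depends on $K$. Let $\langle x\rangle\in[0,\bar a)$ denote the remainder of $x$ modulo $\bar a$.

**Theorem 2.3.** *For the models (BO, BOS), the following statements hold.*

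1. *The set $\mathcal S:=\{s\le\hat S: g_s\le0\text{ on }[s,s+\bar a)\}$ is a half-line $(-\infty,s^\star]$ with $s^\star\ge\hat S-\bar a$, and $K^\star=\kappa(s^\star)$.*
2. *The function $\kappa$ is continuous and nonincreasing on $\mathcal S$, and $\kappa(s)\to K^\infty$ as $s\to-\infty$. If $s\le s^\star$ and $\kappa(s)=K$, then $\phi^s$ is optimal.*
3. *If $s+\bar a\le\bar x$, then*
$$\kappa(s)=\frac{\Lambda(s)-\Lambda(s+\bar a)}{1-\alpha}. \tag{2.2}$$
4. *For the model (BO),*
$$s^\star=\inf_{0\le\theta<\bar a}S_\theta,\qquad K^\star=\frac{\Lambda(s^\star)-\Lambda(s^\star+\bar a)}{1-\alpha}, \tag{2.3}$$
*where $S_\theta$ is the largest minimizer of $s\mapsto\mathbb E\Lambda(s+\langle\theta+I\rangle)$.*

For $K\ge K^\star$, the function $\kappa$ plays the role of the index of Whittle [20]: it is the setup cost at which the controller is indifferent to ordering at the level $s$. See [1] for such indices in inventory routing, and [11] for general two-action problems with real states.

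Each $S_\theta$ in (2.3) solves a newsvendor problem. For example, if $h(x)=x^2$, then $\Lambda(y)=(y-S^0)^2+\text{const}$ and $S_\theta=S^0-\mathbb E\langle\theta+I\rangle$. For the model (BO) this gives
$$K^\star=\frac{2\bar a}{1-\alpha}\Big(\sup_\theta\mathbb E\langle\theta+I\rangle-\frac{\bar a}2\Big). \tag{2.4}$$
In this case $K^\star$ measures how far the unused capacity is from being uniform modulo $\bar a$.

**Corollary 2.4.** *For the models (BO, BOS), the following statements hold.*

1. *$K^\star=0$ if and only if $\bar x\le S^0$ or $\Lambda(S^0-\bar a)=\Lambda(S^0)$.*
2. *$K^\star\le[\Lambda(S^0-\bar a)-\Lambda(S^0)]/(1-\alpha)$. Equality holds for the model (BO) if $D$ is almost surely an integer multiple of $\bar a$.*

For $h(x)=\eta_1x^++\eta_2(-x)^+$ with $\eta_1,\eta_2>0$, the condition $\bar x\le S^0$ reads
$$P(W+D<\bar x)\le\frac{\eta_2-(1-\alpha)\bar c}{\eta_1+\eta_2}.$$
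Monotonicity of $L$ on $\mathbb X$, which corresponds to the batch service setting, is the stronger condition obtained by deleting $W$.

The bound in Corollary 2.4 contains the factor $(1-\alpha)^{-1}$. The last theorem shows that this growth does not occur for nonsingular demand. Let $W_\infty:=\sup_{t\ge0}R_t$.

**Theorem 2.5.** *Suppose that $\mathbb ED<\bar a$, that $\mathbb Eh(x-W_\infty-D)<+\infty$ for all $x$, and that the distribution of $D$ has a nonzero absolutely continuous component. Then, for each $\alpha_0\in(\alpha^\star\vee0,1)$, the critical cost $K^\star$ is bounded over $\alpha\in[\alpha_0,1)$ and $\bar x\in(0,+\infty]$.*

## 3 Proofs of Theorems 2.2, 2.3, and Corollary 2.4

Lemmas 3.1–3.5 show that the optimality of all-or-nothing policies persists when $K$ increases. Lemmas 3.6–3.8 determine when it holds.

Under every policy $\mathbb E|x_t|$ grows at most linearly in $t$, so the linear ordering costs telescope:
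$$V_K(x):=v_K(x)+\bar cx=\inf\mathbb E_x\sum_{t=0}^\infty\alpha^t\big[K\mathbf 1_{\{y_t>x_t\}}+L(y_t)\big]. \tag{3.1}$$
Adding a constant to $L$ affects none of the results, so in this section we assume that $\min L=0$. Let $G_K(y):=L(y)+\alpha\mathbb EV_K(y-D)$ be the optimal cost starting from $y_0=y$. Define
$$\mathcal M_KG(x):=\min_{x\le y\le m(x)}\{K\mathbf 1_{\{y>x\}}+G(y)\},\qquad \mathcal T_KG(y):=L(y)+\alpha\mathbb E\,\mathcal M_KG(y-D).$$

We use the following standard facts; see [5, Theorem 2] and [6, Section 3]. The function $G_K$ is lower semicontinuous, $V_K=\mathcal M_KG_K$, and a stationary policy attaining this minimum exists. Every such policy is optimal. The function $G_0$ is convex. We also use repeatedly that $m(x)-d\le m(x-d)$ for $d\ge0$.

**Lemma 3.1.** *Each $G_K$ is finite and continuous. The functions $G_0$ and $\Lambda$ have the same minimizers on $\mathbb X$, the largest being $\hat S$. For $K,K'\ge0$, we have $|G_K-G_{K'}|\le|K-K'|/(1-\alpha)$, and $\mathcal T_K^nG_{K'}\to G_K$ uniformly.*

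*Proof.* The base-stock policy with target $z\in\mathbb X$, started from $y_0=z$, gives $y_t=z-W_t$. Hence $L(z)\le G_0(z)\le\Lambda(z)/(1-\alpha)<+\infty$. So $G_0$ is finite, convex, and lower semicontinuous, and therefore continuous. If $z$ minimizes $G_0$, then this policy is optimal by convexity, and $G_0(z)=\Lambda(z)/(1-\alpha)$. This proves the claim about minimizers.

The bound on $G_K-G_{K'}$ follows from (3.1). The operator $\mathcal T_K$ contracts uniform distances by the factor $\alpha$ and fixes $G_K$, which gives the convergence. If $G-G_0$ is bounded and continuous, then so is $\mathcal T_KG-G_0$. Hence $G_K$ is continuous. ∎

The next lemma holds for every $K$. It is an analogue for bounded orders of the classical fact that the base-stock level lies between $s$ and $S$; see Veinott [19].

**Lemma 3.2.** *The function $G_K$ is nonincreasing on $(-\infty,\hat S]$. If $\hat S\le x\le y\le m(x)$, then $G_K(x)\le\alpha K+G_K(y)$.*

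*Proof.* Let $Q(y):=G_0(y\wedge\hat S)$ for $y\in\mathbb R$. This function is convex and nonincreasing. The function $e:=G_0-Q$ on $\mathbb X$ is nondecreasing and vanishes on $(-\infty,\hat S]$. Since $V_0(x)=Q(x+\bar a)+e(x)$,
$$r(y):=L(y)+\alpha\mathbb EQ(y-D+\bar a)-Q(y)=e(y)-\alpha\mathbb Ee(y-D).$$
The second expression shows that $r\ge0$ and that $r=0$ on $(-\infty,\hat S]$. The first shows that $r$ is convex to the right of $\hat S$. Thus $r$ is nondecreasing.

Let $\mathcal C$ consist of the continuous functions $H$ on $\mathbb X$ that are nonincreasing on $(-\infty,\hat S]$ and satisfy $H(x)\le K+H(x')$ for $x\le x'\le m(x)$. For $H\in\mathcal C$, put
$$U(x):=\mathcal M_K(Q+H)(x)-Q(x+\bar a)=\min_{x\le y\le m(x)}\big\{K\mathbf 1_{\{y>x\}}+H(y)+[Q(y)-Q(x+\bar a)]\big\}.$$
The term in square brackets is nonnegative and nondecreasing in $x$, and it vanishes for $y\ge m(x)\wedge\hat S$. We claim that $U\in\mathcal C$.

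Let $x<x'\le\hat S$, and let $y$ be optimal at $x$. If $y=x$, then choosing $x'$ at $x'$ gives $U(x')\le U(x)$, by the convexity of $Q$ and the monotonicity of $H$. If $y>x$, then choosing $y\vee(m(x')\wedge\hat S)$ at $x'$ gives $U(x')\le K+H(y)\le U(x)$.

Next let $x\le x'\le m(x)$, and let $y'$ be optimal at $x'$. If $y'\le m(x)$, then choosing $y'$ at $x$ gives $U(x)\le K+U(x')$. Otherwise $x'\le m(x)<y'\le m(m(x))$, and
$$U(x)\le K+H(m(x))\le2K+H(y')\le K+U(x').$$
This proves the claim.

It follows that $\mathcal T_K(Q+H)-Q=r+\alpha\mathbb EU(\cdot-D)$ has the two properties defining $\mathcal C$, with $\alpha K$ in place of $K$. Starting from $e\in\mathcal C$ and using Lemma 3.1, we obtain these properties for $G_K-Q$. They imply the lemma. ∎

Define the gain from a full order and the set of setup costs of interest by
$$b_K(x):=G_K(x)-G_K(m(x))-K,\qquad \mathcal K:=\{K\ge0:V_K=G_K-b_K^+\}.$$
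Since $G_K-b_K^+=\min\{G_K,K+G_K\circ m\}$, an all-or-nothing policy is optimal if and only if $K\in\mathcal K$. Lemma 3.2 gives
$$b_K(x)\le-(1-\alpha)K,\qquad x\ge\hat S. \tag{3.2}$$

For the model (BO), the next lemma is essentially the result of Gallego and Toktay [9]. For the model (BOS), an additional argument is needed near the storage bound.

**Lemma 3.3.** *If $K\in\mathcal K$, then $b_K$ is nonincreasing on $(-\infty,\hat S]$, and $b_K^+$ is nonincreasing on $\mathbb X$.*

*Proof.* Let $z:=\bar x-\bar a$ and $Z:=\{x\in\mathbb R:x\le z\}$. For a function $G$ at a bounded distance from $G_K$, put $b:=G-G\circ m-K$ and
$$\mathcal AG:=L+\alpha\mathbb E\min\{G,K+G\circ m\}(\cdot-D).$$
Since $K\in\mathcal K$, the contraction $\mathcal A$ fixes $G_K$. If $\tilde b$ corresponds to $\mathcal AG$, then, for $x\in Z$,
$$\tilde b(x)=L(x)-L(x+\bar a)-(1-\alpha)K+\alpha\mathbb E\big[(b\wedge0)(x-D)+b^+(x-D+\bar a)\big].$$

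Let $\mathrm{Var}^+(f;B)$ be the supremum of $\sum_i(f(x_{i+1})-f(x_i))^+$ over finite increasing sequences in an interval $B$. The increments of $b\wedge0$ and $b^+$ never have opposite signs, so their upward variations add up to that of $b$. Also, $L(x)-L(x+\bar a)$ is nonincreasing. Therefore
$$\mathrm{Var}^+(\tilde b;Z)\le\alpha\,\mathrm{Var}^+(b;Z)+\alpha\,\mathrm{Var}^+(b^+;[z,\bar x]), \tag{3.3}$$
where the last term is absent if $\bar x=+\infty$.

*Case 1:* $\bar x=+\infty$. Iterate $\mathcal A$ from the convex function $G_0$. By (3.3), every corresponding function $b$ is nonincreasing, and so is the limit $b_K$.

*Case 2:* $\bar x<+\infty$. Iterate $\mathcal A$ from the convex nonincreasing function $Q$, which is now at a bounded distance from $G_K$. Let $\ell:=(L'(\bar x))^+/(1-\alpha)$. The map $m$ is nondecreasing and 1-Lipschitz, so by induction $G(y)-\ell y$ is nonincreasing for each iterate $G$. The last variation in (3.3) is therefore at most $\ell\bar a$, and $\mathrm{Var}^+(b;Z)\le\ell\bar a/(1-\alpha)$ for all iterates. Passing to the limit gives $\mathrm{Var}^+(b_K;Z)<+\infty$.

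On $[z,\bar x]$, the function $b_K$ differs from $G_K$ by a constant. By Lemma 3.2, it is nonincreasing on $[z,\hat S]$ whenever this interval is nonempty. By (3.2), $b_K^+$ is then nonincreasing on $[z,\bar x]$. Now (3.3) with $G=G_K$ gives $\mathrm{Var}^+(b_K;Z)\le\alpha\,\mathrm{Var}^+(b_K;Z)$. Hence $b_K$ is nonincreasing on $Z$ as well.

In both cases the statement about $b_K^+$ follows from (3.2). ∎

For $\delta>0$, let $\mathcal H_\delta$ be the set of bounded nonincreasing functions $H$ on $\mathbb X$ with $H\le\alpha\delta+H\circ m$. The following lemma expresses the fact that one full order saves at most one later setup.

**Lemma 3.4.** *Let $\beta:\mathbb X\to[0,+\infty]$ be nonincreasing, let $H\in\mathcal H_\delta$, and let $U:=\min\{\beta+H,\ \delta+H\circ m\}$. Then $U=H$ wherever $\beta=0$, and $\alpha\mathbb EU(\cdot-D)\in\mathcal H_\delta$.*

*Proof.* The function $U$ is nonincreasing, and $H\le U\le\delta+H\circ m$. This gives the first statement and the inequality $U\le\delta+U\circ m$. Hence $U(x-D)\le\delta+U(m(x-D))\le\delta+U(m(x)-D)$. Take expectations and multiply by $\alpha$. ∎

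**Lemma 3.5.** *If $K\in\mathcal K$ and $\delta>0$, then $K+\delta\in\mathcal K$ and*
$$b_K-\delta\le b_{K+\delta}\le b_K-(1-\alpha)\delta. \tag{3.4}$$

*Proof.* By Lemma 3.3, $\beta:=b_K^+=G_K-V_K$ is nonincreasing. Let $H\in\mathcal H_\delta$ be continuous, and let $U$ be as in Lemma 3.4. We claim that
$$\mathcal M_{K+\delta}(G_K+H)=V_K+U, \tag{3.5}$$
and that the minimum at $x$ is attained at $x$ or at $m(x)$.

The choice $y=x$ costs $V_K(x)+\beta(x)+H(x)$. Each $y\in(x,m(x)]$ costs at least $V_K(x)+\delta+H(m(x))$. If $\beta(x)>0$, then $y=m(x)$ attains this bound. If $\beta(x)=0$, then $U(x)=H(x)$, so $y=x$ is optimal. The claim follows.

Thus $\mathcal T_{K+\delta}(G_K+H)=G_K+\alpha\mathbb EU(\cdot-D)$. Starting from $H=0$ and using Lemmas 3.1 and 3.4, we find that $G_{K+\delta}-G_K\in\mathcal H_\delta$. The claim applied to this function $H$ shows that $K+\delta\in\mathcal K$. The inequalities $0\le H-H\circ m\le\alpha\delta$ give (3.4). ∎

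We turn to the functions (2.1). Since $\psi_s(x)\ge(x+\bar a)\wedge s$, induction gives
$$(y\wedge s)-W_t\le(y-R_t)\wedge(s-W_t)\le Y_t\le y\vee(s+\bar a). \tag{3.6}$$
The same bounds hold for the levels $y_t$ under $\phi^s$ started from $y_0=y$. Assumption (F) and convexity imply that $\mathbb E|L'(x-W)|<+\infty$ for all $x$. Hence the series in (2.1) has an integrable majorant, locally uniformly in $(s,y)$.

In batch-ordering models the inventory level modulo the batch size is a random walk on a circle; cf. Veinott [18]. We combine this observation with the usual decomposition of a random walk at its ladder epochs [2, Chapter VIII]. Let
$$\tau:=\inf\{t\ge1:R_t<0\},\qquad \nu(B):=\mathbb E\big[\alpha^\tau\mathbf 1_{\{\tau<\infty,\,-R_\tau\in B\}}\big].$$
The measure $\nu$ is concentrated on $(0,\bar a]$ and has mass $\rho\le\alpha$. Put $\pi_s(u):=u$ for $u<s$, and $\pi_s(u):=s+\langle u-s\rangle$ for $u\ge s$.

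**Lemma 3.6.** *The function $g_s$ is right continuous, and $\kappa$ is continuous on $\mathbb X$. For $y<m(s)$,*
$$g_s(y)=\frac{1-\rho}{1-\alpha}\Lambda'(y)+\int g_s(\pi_s(y+u))\,\nu(du). \tag{3.7}$$
*If $s+\bar a\le\bar x$, then (2.2) holds, and*
$$g_s(s+\theta)=\frac{\mathbb E\Lambda'(s+\langle\theta+I\rangle)}{1-\alpha},\qquad0\le\theta<\bar a. \tag{3.8}$$

*Proof.* For fixed demands, each term $L'(Y_t)\mathbf 1_{\{t<\sigma\}}$ is right continuous in $y$. If $y=s+\theta$, then $Y_t-s$ does not depend on $s$ and lies in $\theta-R_t+\bar a\mathbb Z$. So, for a given $s$ and all but countably many $\theta$, no $Y_t$ equals $\bar x$ or a discontinuity point of $L'$. For these $\theta$, each term is continuous at $s$. Dominated convergence gives both continuity statements.

We have $W_t=R_t$ and $I_t=0$ for $t<\tau$, while $W_\tau=0$ and $I_\tau=-R_\tau$. By the strong Markov property at $\tau$, the law of $I$ is $(1-\rho)\sum_{k\ge0}\nu^{*k}$, and
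$$\mathbb E\sum_{t<\tau}\alpha^tf(R_t)=\frac{1-\rho}{1-\alpha}\,\mathbb Ef(W) \tag{3.9}$$
whenever $f\ge0$ or $f(W)$ is integrable.

Let $y<m(s)$. By induction, $Y_t=y-R_t<\bar x$ for $t<\tau$, because $y-R_t-\bar a<s$. Moreover, $Y_\tau=\psi_s(y-R_\tau-\bar a)=\pi_s(y-R_\tau)$. Together with (3.9), this proves (3.7).

If $s+\bar a\le\bar x$, then (3.7) holds on all of $[s,s+\bar a)$, and iterating it gives (3.8). Rotations of $[0,\bar a)$ preserve Lebesgue measure, so integrating (3.8) gives (2.2). ∎

For the policy $\phi^s$ started from $y_0=y\in\mathbb X$, let
$$J_s(y):=\mathbb E\sum_{t\ge0}\alpha^tL(y_t),\qquad n_s(y):=\mathbb E\sum_{t\ge1}\alpha^t\mathbf 1_{\{x_t<s\}},\qquad G^s:=J_s+\kappa(s)n_s .$$

**Lemma 3.7.** *For $s\in\mathbb X$, the following statements hold.*

1. *$n_s\in\mathcal H_1$.*
2. *For all $K\ge0$ and $y^*\in\mathbb R$, the function $J_s-G_K$ is bounded above on $\mathbb X\cap(-\infty,y^*]$.*
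3. *$G^s(y')-G^s(y)=\int_y^{y'}g_s(u)\,du$ for $y,y'\in\mathbb X$.*

*Proof.* The function $n_s$ is the limit of the iterates, started from $0$, of the map in Lemma 3.4 with $\delta=1$, where $\beta=+\infty$ on $(-\infty,s)$ and $\beta=0$ elsewhere. This proves Statement 1.

Let $L_-(y):=\min_{u\le y}L(u)$. Under any policy $y_t\le y-R_t$, so
$$G_K(y)\ge\Phi(y):=\sum_{t\ge0}\alpha^t\,\mathbb EL_-(y-R_t).$$
Under $\phi^s$ with $y\le y^*$, the bounds (3.6) give
$$L(y_t)\le L_-(y-R_t)+L_-(s-W_t)+L(y^*\vee(s+\bar a)).$$
Statement 2 now follows from Assumption (F).

To prove Statement 3, suppose first that $L'$ is bounded. Let $\tilde G$ be an antiderivative of $g_s$ on $\mathbb R$; it is constant above $\bar x$. Put $\tilde V(x):=\tilde G(\psi_s(x))+\kappa(s)\mathbf 1_{\{x<s\}}$. By the definition of $\kappa$, this function is continuous at $s$, so it is an antiderivative of $g_s\circ\psi_s$. For $y<\bar x$,
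$$g_s(y)=L'(y)+\alpha\mathbb Eg_s(\psi_s(y-D)).$$
Hence $\tilde G-L-\alpha\mathbb E\tilde V(\cdot-D)$ is constant on $\mathbb X$, and we choose the antiderivative that makes this constant zero. Then $\tilde G$ solves the evaluation equation of $\phi^s$ with setup cost $\kappa(s)$. Since $\tilde G$ grows at most linearly, iterating that equation gives $\tilde G=G^s$.

For general $L$, truncate $L'$ at $\pm k$, keep $\min L=0$, and let $k\to\infty$. Dominated convergence applies by (3.6). ∎

*Remark 1.* The inequality $V_K(x)\ge\Phi(x+\bar a)$ and formula (3.9) for $f\ge0$ do not use Assumption (F). If $v_K$ is finite on $\mathbb X$, they give $\mathbb EL_-(x-W)<+\infty$ for all $x$, which implies (F).

**Lemma 3.8.** *Let $s\le\hat S$. Then $s\in\mathcal S$ if and only if $b_K(s)=0$ for some $K\in\mathcal K$. In this case $K=\kappa(s)$, and $\phi^s$ is optimal for this $K$.*

*Proof.* Suppose that $K\in\mathcal K$ and $b_K(s)=0$. By Lemma 3.3 and (3.2), the policy $\phi^s$ is optimal, so $G_K=J_s+Kn_s$. The equality $b_K(s)=0$ becomes
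$$J_s(s)-J_s(m(s))=K\,[1-n_s(s)+n_s(m(s))].$$
By Lemma 3.7, the same equality holds with $\kappa(s)$ in place of $K$, and the bracket is at least $1-\alpha$. Thus $K=\kappa(s)$ and $G_K=G^s$.

For each $y\le m(s)$, a full order is optimal at $y-\bar a$, so $y$ minimizes $G_K$ on $[y-\bar a,y]$. Hence $G^s$ is nonincreasing on $(-\infty,m(s)]$. Since $g_s$ is right continuous and vanishes on $[\bar x,+\infty)$, it follows that $s\in\mathcal S$.

Conversely, let $s\in\mathcal S$ and $K:=\kappa(s)\ge0$. We first show that
$$g_s\le0\quad\text{on }(-\infty,s+\bar a). \tag{3.10}$$
For $z<s$, let $M$ be the supremum of $g_s^+$ on $[z,s)$, which is finite. Since $\Lambda'\le0$ there, (3.7) gives $M\le\rho M$. So $M=0$.

Next we show that
$$g_s(y)\le g_s(y+\bar a)\quad\text{if }y+\bar a<\bar x\text{ or }y<s. \tag{3.11}$$
If $y<s$ and $y+\bar a\ge\bar x$, this follows from (3.10). If $y+\bar a<\bar x$, run chains $Y$ and $Y'$ from $y$ and $y+\bar a$ with the same demands. Their difference equals $\bar a$ until they merge. Hence $Y_t\le Y'_t$, and the corresponding stopping times satisfy $1\le\sigma'\le\sigma$. If $\sigma'$ is finite, then $Y'$ increases at that time, so $Y_{\sigma'}\le Y'_{\sigma'}<s+\bar a$. By (3.10) and convexity,
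$$g_s(y)=\mathbb E\sum_{t<\sigma'}\alpha^tL'(Y_t)+\mathbb E\big[\alpha^{\sigma'}g_s(Y_{\sigma'})\mathbf 1_{\{\sigma'<\infty\}}\big]\le g_s(y+\bar a).$$

We now verify that $\phi^s$ attains the minimum in $\mathcal M_KG^s(x)$.

*Case 1:* $x<s$. By (3.10), $m(x)$ minimizes $G^s$ on $[x,m(x)]$. By (3.11),
$$G^s(x)-G^s(m(x))=K+\int_x^s[g_s(u+\bar a)-g_s(u)]\,du\ge K.$$

*Case 2:* $x\ge s$. Let $y\in[x,m(x)]$. The piecewise translation $\pi_s$ maps $[x,y)$ injectively into $[s,s+\bar a)$. By (3.11) and (3.10),
$$G^s(x)-G^s(y)\le-\int_x^yg_s(\pi_s(u))\,du\le-\int_s^{s+\bar a}g_s(u)\,du=K.$$

Thus $G^s=\mathcal T_KG^s$. Since $G^s$ is the cost of a policy, $\Delta:=G^s-G_K\ge0$. By Lemma 3.2, some optimal stationary policy never orders at levels $x\ge\hat S$. Under this policy $\Delta(y)\le\alpha\mathbb E\Delta(y_1)$, and the set $\mathbb X\cap(-\infty,y^*]$ is invariant for each $y^*\ge\hat S+\bar a$. By Lemma 3.7, $\Delta$ is bounded on this set, so $\Delta=0$. Therefore $\phi^s$ is optimal, $K\in\mathcal K$, and $b_K(s)=0$. ∎

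*Proof of Theorems 2.2 and 2.3.* Since $\Lambda'\le0$ on $(-\infty,S^0)$, formula (3.8) shows that $\hat S-\bar a\in\mathcal S$. By Lemma 3.8, the set $\mathcal K$ is nonempty. It is closed by Lemma 3.1. Lemma 3.5 then gives $\mathcal K=[K^\star,+\infty)$ with $K^\star$ finite. This proves Statement 1 of Theorem 2.2.

By (3.4), the map $K\mapsto b_K(s)$ is continuous on $\mathcal K$ and strictly decreases to $-\infty$. Lemma 3.8 therefore gives
$$\mathcal S=\{s\le\hat S:b_{K^\star}(s)\ge0\}.$$
By Lemma 3.3, continuity, and (3.2), this set is a half-line $(-\infty,s^\star]$, and $b_{K^\star}(s^\star)=0$. Thus $K^\star=\kappa(s^\star)$. We also note from (3.2) that
$$K^\star>0\quad\text{implies}\quad s^\star<\hat S. \tag{3.12}$$

If $s<s'\le s^\star$, then $b_{\kappa(s')}(s)\ge0$ by Lemma 3.3, so $\kappa(s)\ge\kappa(s')$. The limit of $\kappa$ at $-\infty$ follows from (2.2), because $\Lambda'(y)\to\bar c(\alpha^\star-\alpha)$. With Lemmas 3.6 and 3.8, this proves Statements 1–3 of Theorem 2.3 and the inequality $K^\star\le K^\infty$.

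Every $K\in[K^\star,K^\infty)$ equals $\kappa(s)$ for some $s\in\mathcal S$, which proves Statement 2 of Theorem 2.2. Let $K\ge K^\infty$. For $x\le s^\star$ we have $K\ge\kappa(x)$, so $b_K(x)\le0$. For $x>s^\star$ we have $b_K(x)\le b_{K^\star}(x)\le0$. This proves Statement 3 of Theorem 2.2.

Finally, consider the model (BO), and note that $S_\theta\le S^0$. By (3.8), $g_s(s+\theta)\le0$ for $s<S_\theta$, and $g_s(s+\theta)>0$ for $s>S_\theta$. Hence $s^\star=\inf_\theta S_\theta$, and (2.3) follows. ∎

*Proof of Corollary 2.4.* We have $K^\star>0$ if and only if, for some $x$, the minimum of $G_0$ on $[x,m(x)]$ is attained at neither endpoint. By convexity, this means that all minimizers of $G_0$ lie in $(x,m(x))$. Such an $x$ exists if and only if $\hat S<\bar x$ and the interval of minimizers is shorter than $\bar a$. Lemma 3.1 now gives Statement 1.

If $\bar x\le S^0$, then the bound in Statement 2 is trivial. Otherwise $K^\star\le\kappa(S^0-\bar a)$, and (2.2) applies. If $D\in\bar a\mathbb Z$ almost surely, then $\langle\theta+I\rangle=\theta$ and $S_\theta=S^0-\theta$. So $s^\star=S^0-\bar a$ in the model (BO). ∎

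## 4 Proof of Theorem 2.5 and Examples

Equation (3.7) describes a random walk on the circle $[s,s+\bar a)$ that is killed on reaching $\bar x$. We show that $g_s$ cannot exceed its mean $-\kappa(s)/\bar a$ by more than a constant. Then $g_s\le0$ whenever $\kappa(s)$ is large.

*Proof of Theorem 2.5.* Each $W_t$ has the law of $\max_{j\le t}R_j$, so $W$ is stochastically dominated by $W_\infty$. Hence Assumption (F) holds for all $\alpha$, and for $\alpha\ge\alpha_0$,
$$\mathbb Eh'(y-W_\infty-D)\le\Lambda'(y)\le(1-\alpha_0)\bar c+\mathbb Eh'(y-D).$$
The lower bound is positive for large $y$, and the upper bound is negative for large $-y$. Thus $S^0$ remains in a bounded set. Wald's identity gives $(1-\rho)/(1-\alpha)\le\mathbb E\tau\le\bar a/(\bar a-\mathbb ED)$. So there is a constant $\Gamma$, independent of $\alpha\in[\alpha_0,1)$, that bounds the absolute value of the first term on the right of (3.7) on $[S^0-\bar a,S^0+\bar a]$.

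Let $\lambda$ be the uniform distribution on the circle of length $\bar a$. Choose a set $B$ with $P(D\in B)>0$ on which the law of $D$ is absolutely continuous. On the event $\{D_1\in B\}$, each $R_t$ with $t\ge1$ has an absolutely continuous law, and hence so does $R_\tau$. The measure $\nu$ increases with $\alpha$. Therefore, for all $\alpha\ge\alpha_0$, it dominates a fixed nonzero measure $\nu_0$ with $\nu_0\le C\lambda$ for some constant $C$. The convolution $\nu_0*\nu_0$ on the circle has a continuous density, which is bounded away from zero on an arc. Consequently, $\nu_0^{*k}\ge\varepsilon\lambda$ for some $k\ge1$ and $\varepsilon\in(0,1)$.

By Corollary 2.4, we may assume that $\bar x>S^0$. Fix $s\in[S^0-\bar a,S^0]$ and identify the circle with $\mathbb T:=[s,s+\bar a)$. Let $O:=\{y\in\mathbb T:y\ge\bar x\}$, so that $g_s=0$ on $O$.

For $y\in\mathbb T\setminus O$, consider the paths $\pi_s(y+u_1+\dots+u_j)$, $j=1,\dots,k$. Let $\mu_y$ be the endpoint measure of the paths that avoid $O$, weighted by $\nu^{\otimes k}$. Let $\mu'_y$ be the endpoint measure of the paths that visit $O$, weighted by $\nu_0^{\otimes k}$. Then
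$$\mu_y+\mu'_y\ge\varepsilon\lambda,\qquad(\mu_y+\mu'_y)(\mathbb T)\le1,\qquad\mu'_y(\mathbb T)\le kC\lambda(O).$$
Iterating (3.7) $k$ times gives
$$\Big|g_s(y)-\int g_s\,d\mu_y\Big|\le k\Gamma. \tag{4.1}$$

Since $\mu_y(O)=0$, we have $\mu'_y(O)\ge\varepsilon\lambda(O)$, and so $\mu_y(\mathbb T)\le1-\varepsilon\lambda(O)$. Thus (4.1) implies that $\lambda(O)\sup_{\mathbb T}|g_s|\le k\Gamma/\varepsilon$.

Let $M:=\sup_{\mathbb T}g_s^+$. Substituting $\mu_y=\varepsilon\lambda+(\mu_y+\mu'_y-\varepsilon\lambda)-\mu'_y$ in (4.1), we obtain
$$g_s(y)\le k\Gamma-\frac{\varepsilon\kappa(s)}{\bar a}+(1-\varepsilon)M+\frac{k^2C\Gamma}\varepsilon .$$
Define
$$K_0:=\frac{\bar ak\Gamma}\varepsilon\Big(1+\frac{kC}\varepsilon\Big),$$
which depends on neither $\alpha$ nor $\bar x$. If $\kappa(s)\ge K_0$, then $M\le(1-\varepsilon)M$, so $s\in\mathcal S$.

Suppose that $K^\star>K_0$. By (3.12) and the continuity of $\kappa$, some $s\in(s^\star,S^0]$ satisfies $\kappa(s)>K_0$. Then $s\in\mathcal S$, a contradiction. Hence $K^\star\le K_0$. ∎

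In the first example, $K^\star$ is found in closed form for every storage capacity.

**Example 4.1.** Let $h(x)=x^2$, and let $D$ be uniform on $[0,\bar a]$. Then $W=0$, $\nu=\alpha\lambda$, and $S^0=(\bar a-(1-\alpha)\bar c)/2$. Let $\bar x>S^0$. By (3.7),
$$g_s(y)=2(y-S^0)-\alpha\kappa(s)/\bar a,\qquad s\le y<m(s).$$
Thus a point $s\le S^0$ belongs to $\mathcal S$ if and only if $2\bar a(m(s)-S^0)\le\alpha\kappa(s)$. By Corollary 2.4, (3.12), and continuity, equality holds at $s^\star$.

When $s+\bar a\le\bar x$, formula (2.2) reduces the inequality to $s+\bar a\le S^0+\alpha\bar a/2$. Hence $m(s^\star)=\bar x\wedge(S^0+\alpha\bar a/2)$. Including the case $\bar x\le S^0$, we obtain
$$K^\star=\min\Big\{\bar a^2,\ \frac{2\bar a}\alpha(\bar x-S^0)^+\Big\}.$$

The second example shows that the absolutely continuous component in Theorem 2.5 cannot simply be dropped. It also shows that a storage bound can increase $K^\star$.

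**Example 4.2.** Let $h(x)=x^2$, $\bar a=1$, and $D\equiv3/4$. Then $W=0$, $I=N/4$, and $S^0=3/4-(1-\alpha)\bar c/2$. As $\alpha\uparrow1$, the law of $N$ modulo $4$ tends to the uniform law, so $\sup_\theta\mathbb E\langle\theta+I\rangle\to5/8$. For the model (BO), formula (2.4) gives
$$(1-\alpha)K^\star\to1/4 .$$

Now let $\alpha$ be close to one and $\bar x=S^0+1/4$. If $\bar x-1<s\le S^0$ and $y$ is slightly larger than $S^0$, then $Y_1=y+1/4\ge\bar x$. Hence $g_s(y)=L'(y)>0$ and $s\notin\mathcal S$. So $s^\star\le\bar x-1$, and (2.2) gives
$$(1-\alpha)K^\star=2(S^0-s^\star)-1\ge1/2 .$$
Since $K^\star=0$ for $\bar x=S^0$, the critical setup cost is not monotone in $\bar x$.
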